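# Learning Anonymous Prices that Optimally Balance the Charging of Ride-Hailing Electric Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride-hailing companies that share charging stations can be steered to a system optimum by pricing policies that differ between companies and depend on their private data. We show that one fixed price per station, common to all companies, attains the same optimum and can be learned from station counts alone. We assume divisible fleets with polymatroid constraints, known linear queuing costs, and private charging demands that may depend on both the company and the station. Demands and queuing coefficients each vary within a known factor $\kappa$. An experiment posts prices and reveals the exact aggregate equilibrium.

For $m$ stations and $n$ companies, a deterministic mechanism comes within $\varepsilon$ of the optimal load after a number of experiments polynomial in $m$, $n$, $\kappa$, $\log(1/\varepsilon)$ and the logarithm of a bound on the data. It can respect any price cap, and then approaches every prescribed load attainable under that cap. Its internal computation is not known to be efficient, so we give two variants that use polynomially many arithmetic operations. One respects the cap but is polynomial in $1/\varepsilon$ and the number of vehicles. The other, for linear private costs with rational data, is polynomial in $\log(1/\varepsilon)$ but may post exponentially large prices.

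## I. Introduction

Electric ride-hailing fleets compete for public charging stations, and their choices affect both traffic and the power grid. A central authority can influence these choices through the price of energy. The effect of a price depends on how much energy a company's vehicles would need at that station. This quantity is private, and it differs across both companies and stations.

Maljkovic, Nilsson and Geroliminis [1] model this market as an aggregative game and construct policies that attain the authority's optimum. Their policies charge different companies different prices, react to the companies' decisions, and require the private charging demands. They regard fixed common prices as less flexible and harder to compute, and approximate them by grid search. They also identify fairness as a main open issue. We show that fixed common prices lose nothing in the authority's objective, and that polynomially many experiments find them without any report from the companies.

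Subsequent work on this market computes locally optimal fixed prices [2] or learns them [3], with no-regret guarantees under regularity assumptions [4]. In routing games, optimal common tolls exist when each user has a single value of time [5], [6]. Those proofs divide each user's cost by that value, a step that is unavailable when the sensitivity also depends on the resource. Our existence result is instead close to those for markets with substitutes and imperfectly transferable utility [7], [8].

The closest learning results are those of Bhaskar, Ligett, Schulman and Swamy [9] and Roth, Ullman and Wu [10]. They induce a target flow from equilibrium observations when all users weigh money equally. If the companies ignored changes in the queues, our problem would reduce to finding a fixed point of an $\ell_1$-nonexpansive map, by the argument of Crandall and Tartar [11]. Such fixed points can be approximated with polynomially many queries [13], following [12], and in polynomial time [14], [15]. Queues break this reduction. A higher price shortens the queue and can attract companies that need little energy, so the observed response is neither monotone nor a source of an $\ell_1$-nonexpansive price update (Section VI).

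The contributions, all under Assumption 1 below, are as follows:

- Every feasible load is the equilibrium load of a fixed common price vector (Theorem 1).
- Our main result is a mechanism whose number of experiments is polynomial in $m$, $n$, $\kappa$ and the logarithms of the price cap, the fleet size and $1/\varepsilon$ (Theorem 2). With a sufficient cap it approaches the system optimum, which need not be known in advance (Corollary 1). The new ingredient is an alternating contraction of the price box that extracts valid cuts from observations distorted by queues (Proposition 1).
- Two variants are also computationally efficient, one at inverse-polynomial accuracy (Theorem 3) and one for linear rational data without a cap (Theorem 4).

The rest of this section fixes notation. Section II presents the model, and Section III proves existence. Section IV develops the mechanism, and Section V gives the two variants. Section VI studies an example, and Section VII concludes.

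### A. Notation

For a vector $y$ and an index set $S$, let $y(S)=\sum_{j\in S}y_j$, and let $\mathbf 1_S$ be the indicator vector of $S$. The function $\operatorname{sgn}$ acts coordinatewise. For a box $B$, let $\Pi_B$ be the projection onto $B$. Its normal cone $\mathcal N_B(p)$ consists of the vectors $w$ for which $w_j>0$ only if $p_j$ is at its upper bound, and $w_j<0$ only if $p_j$ is at its lower bound. We call these bounds the *faces* of $B$. Arithmetic operations on real numbers have unit cost.

## II. System model

There are $n$ companies and a set $\mathcal M$ of $m\ge2$ stations. Company $i$ has $N_i$ vehicles, and $N=\sum_iN_i\ge1$. It chooses an allocation $y^i$ in the base polytope
$$\mathcal Y_i=\{y\ge0:\ y(S)\le f_i(S)\ \ \forall S\subseteq\mathcal M,\ \ y(\mathcal M)=f_i(\mathcal M)=N_i\},$$
where $f_i$ is nondecreasing and submodular, with $f_i(\emptyset)=0$. The station load is $\sigma=\sum_iy^i$. We use three standard facts [16], [17].

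- **(B1)** The feasible loads form the base polytope $\mathcal Y$ of $f=\sum_if_i$.
- **(B2)** If $y,y'\in\mathcal Y_i$ and $y_k>y'_k$, there is an $l$ with $y_l<y'_l$ such that a small transfer from $k$ to $l$ is feasible at $y$, and the reverse transfer is feasible at $y'$.
- **(B3)** A point $y\in\mathcal Y_i$ minimizes a linear function exactly when $y(S)=f_i(S)$ for every lower level set $S$ of its coefficients.

### A. Central authority's objective

As in [1], the authority minimizes $J_G(\sigma)=\frac12\sigma^TA_G\sigma+b_G^T\sigma$, with $A_G\succ0$ diagonal. The *system optimum* $\sigma^*$ is the minimizer over $\mathcal Y$. The authority's only instrument is an *anonymous price* $p\in\mathbb R_+^m$, which is fixed and common to all companies.

### B. Company's objective

Company $i$ minimizes the sum of its queuing, charging and operating costs,
$$J^i=\sum_j\Big[y^i_j\,q_j(\sigma_j-M_j)+y^i_j\,r_{ij}(p_j)+e_{ij}(y^i_j)\Big],$$
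where $M_j\ge0$ is the capacity of station $j$. Let $Q=\operatorname{diag}(q_j)$ and $d=Q^{-1}\mathbf 1$.

**Assumption 1.** The authority knows $Q$, $n$, $N$ and numbers $\kappa,\Delta\ge1$ such that:

- $q_j\in[1/\kappa,1]$;
- $r_{ij}:\mathbb R\to\mathbb R$ vanishes at zero and has all difference quotients in $[1,\kappa]$;
- $e_{ij}$ is convex and differentiable, and $2N+M_j+|e'_{ij}|\le\Delta$ on $[0,N_i]$.

The functions $f_i$, $r_{ij}$ and $e_{ij}$ are private. The normalizations to $1$ only fix the units of money and energy.

**Remark 1.** The upper-level game of [1] has linear $e_{ij}$ and $r_{ij}$, with the slope of $r_{ij}$ equal to the charging demand per vehicle. At an unreachable station this slope is irrelevant and can be set to $1$. The matchable allocations of [1, Thm. 1] generate the base polytope in which $f_i(S)$ counts the vehicles that can reach $S$.

The smaller sets of [1, Prop. 1] are also covered when nonempty. They impose $y(S)\le\max\{0,g(S)\}$ on proper subsets, where $g(S)=f_i(S)-|S|$. This forces $y=0$ on the union $O$ of the proper sets with $g\le0$. On nonempty proper subsets of $\mathcal M\setminus O$, it imposes the submodular bound $\min_{O'\subseteq O}g(S\cup O')$. With nonnegativity and a fixed total, such constraints define a base polytope [16, §§2.3, 3.1].

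### C. Problem formulation

Define
$$Y_i(c)=\arg\min_{y\in\mathcal Y_i}\sum_j\Big[\tfrac12q_jy_j^2+e_{ij}(y_j)+c_jy_j\Big].$$
For fixed $p$, the game has the strictly convex potential
$$\tfrac12\sigma^TQ\sigma+\sum_{i,j}\Big[\tfrac12q_j(y^i_j)^2+e_{ij}(y^i_j)+(r_{ij}(p_j)-q_jM_j)y^i_j\Big].$$
It therefore has a unique Nash equilibrium, characterized by
$$y^i=Y_i\big(Q(\sigma-M)+r_i(p)\big)\quad\text{for all }i,\tag{1}$$
where $r_i(p)=(r_{ij}(p_j))_j$. An *experiment* posts $p$ and reveals only the equilibrium load $\sigma(p)$.

A *target* is a vector $\widehat N\ge0$ with total $N$. The excess load is $v(p)=\sigma(p)-\widehat N$.

**Definition 1.** Given a cap $P\ge1$, a price $p\in[0,P]^m$ is *$\varepsilon$-balancing* if $v(p)$ is within $\ell_1$-distance $\varepsilon$ of $\mathcal N_{[0,P]^m}(p)$.

Thus, up to an error $\varepsilon$, every overloaded station charges the cap and every underloaded station is free. Throughout, $0<\varepsilon\le1$.

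## III. Anonymous prices: structure and existence

### A. Response to anticipated queues

If the companies anticipate the load $\widehat N+w$, they produce the excess
$$Z(p,w)=\sum_iY_i\big(Q(\widehat N+w-M)+r_i(p)\big)-\widehat N .$$
By (1), $v(p)=Z(p,v(p))$. We order the conditions at a station by
$$(p_j,w_j)\succeq(p'_j,w'_j)\iff p_j\ge p'_j\ \text{ and }\ p_j+w_j\ge p'_j+w'_j .$$
The next lemma shows that raising a station in this partial order moves vehicles away from it.

**Lemma 1.** Let $\Lambda=2n\kappa^2$.

1. $\mathbf 1^TZ=0$, and $Z(p,w+\tau d)=Z(p,w)$ for all $\tau\in\mathbb R$.
2. Raising one station in the order $\succeq$ does not decrease $Z$ at any other station.
3. If $(p,w)\succeq(p',w')$ on $S$ and $(p,w)\preceq(p',w')$ outside $S$, then $Z(p,w)(S)\le Z(p',w')(S)$.
4. $\|Z(p,w)-Z(p',w')\|_1\le\Lambda(\|p-p'\|_1+\|w-w'\|_1)$.

*Proof.* Item 1 holds because each fleet has a fixed size.

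Let $c'=c+\delta\mathbf 1_{\{j\}}$ with $\delta\ge0$, and put $y=Y_i(c)$ and $y'=Y_i(c')$. If $y_k>y'_k$, choose $l$ by (B2). Adding the optimality conditions for the two transfers, and using convexity, gives
$$(c'_k-c_k)-(c'_l-c_l)\ge q_k(y_k-y'_k)+q_l(y'_l-y_l)>0 .$$
Hence $k=j$ and $y_j-y'_j\le\delta/q_j$. Only station $j$ can lose vehicles, and $\|y-y'\|_1\le2\delta/q_j$. Changing one coordinate at a time proves item 4.

Raising station $j$ in the order $\succeq$ does not decrease $q_jw_j+r_{ij}(p_j)$, because $q_j\le1$ and $r_{ij}$ has slope at least $1$. This proves item 2.

For item 3, pass from $(p',w')$ to $(p,w)$ one station at a time. Raising a station in $S$ does not decrease the total outside $S$. Lowering a station outside $S$ does not increase the total in $S$. ∎

### B. System optimal anonymous prices

We now show that anonymity does not restrict the attainable loads.

**Theorem 1.** Under Assumption 1, every target $\widehat N\in\mathcal Y$ equals $\sigma(p)$ for some $p\in[0,P_0]^m$, where $P_0=2\Delta m\kappa^m$. It is also attained by prices whose smallest entry is arbitrarily large.

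*Proof.* Consider the responses to any anticipated load in $[0,N]^m$. For $p\ge0$, every marginal cost at station $j$ lies in $[p_j-\Delta,\kappa p_j+\Delta]$. By (B3),
$$p_k>\kappa p_j+2\Delta\ \ \ \forall j\in S,\ k\notin S\quad\Longrightarrow\quad\sum_iy^i(S)=f(S).\tag{2}$$

Fix $s\ge0$, and let $B=[s,P]^m$ with $P=(s+2\Delta m)\kappa^m$. Brouwer's theorem, applied to $p\mapsto\Pi_B(p+Z(p,0))$, gives $p\in B$ with $z=Z(p,0)\in\mathcal N_B(p)$.

Suppose that $z\ne0$. Since its entries sum to zero, some station has price $s$ and $z_j<0$, and another has price $P$. If each price in increasing order were at most $\kappa$ times its predecessor plus $2\Delta$, the largest would be below $P$. Hence some nonempty proper set $S$ of cheapest stations satisfies the premise of (2), and $z(S)=f(S)-\widehat N(S)\ge0$.

However, all prices in $S$ are below $P$, so $z\le0$ on $S$, with at least one strict inequality. This contradiction gives $z=0$, and (1) gives $\sigma(p)=\widehat N$. ∎

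## IV. Upper-level control: learning mechanism

An observation $(p,v(p))$ can be compared with a solution $(p^*,0)$ through Lemma 1, unless some $p^*_j$ lies strictly between $p_j$ and $p_j+v_j(p)$. The mechanism constructs observations for which most candidate solutions avoid these intervals.

### A. Information in one experiment

For regularization, fix an *offset* $a(p)=\mu p+a^0$ with $\mu\in[0,1]$, and define
$$G(p,w)=Z(p,w+a(p))-w-a(p),\qquad U(p,w)=v(p)-w-a(p).$$
An experiment reveals $U$, but not $G$. The map $G$ is Lipschitz in $\ell_1$ with constant $L=2\Lambda+1$.

Let two pairs be ordered as in Lemma 1(3), and put $s=\mathbf 1_S-\mathbf 1_{\mathcal M\setminus S}$. Adding the offset preserves their order. Therefore
$$D=G(p,w)-G(p',w')+(w-w')+\mu(p-p')\quad\text{satisfies}\quad D(S)\le0,\ \ s^TD\le0.\tag{3}$$

The next lemma shows that an experiment reveals the sign of $G$ at an extreme station, and its norm up to a factor $L$.

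**Lemma 2.** For $\tau\in\mathbb R$, let $H=G(p,w)-\tau d$ and $X=U(p,w)-\tau d$. Then
$$\|X\|_1\le\|H\|_1\le L\|X\|_1 .$$
If $j$ maximizes $q_jX_j$, then $H_j\ge X_j$. If $j$ minimizes it, then $H_j\le X_j$. Moreover, $v$ is $\Lambda$-Lipschitz in $\ell_1$.

*Proof.* Put $\omega=w+a(p)+\tau d$. Then $v(p)=\omega+X$, and Lemma 1(1) gives
$$H=X+Z(p,\omega)-Z(p,\omega+X).$$
Lemma 1(4) gives the upper bound. Lemma 1(3), with $S=\{j:X_j>0\}$, gives $H(S)\ge X(S)$ and the reverse inequality on the complement. This proves the lower bound.

If $j$ maximizes $q_jX_j$, then $q_jX_jd\ge X$, with equality in coordinate $j$. Hence
$$Z_j(p,\omega)=Z_j(p,\omega+q_jX_jd)\ge Z_j(p,\omega+X).$$
The minimizing case is symmetric. Finally, apply the lower bound at $(p',v(p))$ with $a=0$ and $\tau=0$. It gives $\|v(p')-v(p)\|_1\le\|Z(p',v(p))-Z(p,v(p))\|_1\le\Lambda\|p'-p\|_1$. ∎

For a box $B$, a point $t\in\mathbb R^m$ represents the *$B$-state* $(p,w)=(\Pi_Bt,\,t-\Pi_Bt)$. These are exactly the pairs with $w\in\mathcal N_B(p)$. If $w_j>0$, we say that the upper face of coordinate $j$ *carries* $|w_j|$; if $w_j<0$, the lower face does. Write $G_B(t)$ and $U_B(t)$ for the values at this state.

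Both $p_j$ and $w_j$ are nondecreasing in $t_j$. Any two $B$-states are therefore comparable at every station, and (3) yields
$$\|w-w'\|_1+\mu\|p-p'\|_1\le\|G_B(t)-G_B(t')\|_1.\tag{4}$$

We record two consequences. First, if $B$ is bounded, then $p\mapsto\Pi_B(p+v(p)-a(p))$ has a fixed point $p^*$, and
$$G_B(t^*)=0\quad\text{for}\quad t^*=p^*+v(p^*)-a(p^*).\tag{5}$$

Second, suppose that $v(p^\circ)=0$ for some $p^\circ\in[0,P]^m$. Then
$$\|v(p)\|_1\le(L+1)\varepsilon\quad\text{for every $\varepsilon$-balancing }p.\tag{6}$$
Indeed, take $a=0$ and a state $(p,w)$ with $\|U(p,w)\|_1\le\varepsilon$. Comparing it with $(p^\circ,0)$ in (4) gives $\|w\|_1\le L\varepsilon$.

### B. Local price adjustment

The procedure ADJUST takes a box $B$, a starting point $t$, a number $\tau$ and a tolerance $\delta$. It sets $\rho=\delta/(m\kappa L)$ and repeats the following steps.

1. Post $\Pi_Bt$, compute $X=U_B(t)-\tau d$, and choose $j$ maximizing $q_j|X_j|$.
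2. Stop if $q_j|X_j|<\rho$. Otherwise add $\operatorname{sgn}(X_j)\rho/(2L)$ to $t_j$.

**Lemma 3.** During ADJUST, $\|G_B(t)-\tau d\|_1$ never increases. Suppose that it starts at most $h$, and that all posted prices differ by at most $W$ in each coordinate. Then the procedure stops, with this norm at most $\delta$, after at most
$$\Big(m+\frac h\rho\Big)\frac{2L(W+2h)}\rho$$
moves.

*Proof.* Let $H=G_B(t)-\tau d$. Before an upward move of $j$, Lemma 2 gives $H_j\ge\rho$. The move lowers $H_j$ by at most $\rho/2$. It does not lower any other entry and does not raise the sum of the entries. Downward moves are symmetric. Hence, if a move of $j$ changes $H$ to $H'$, then
$$\|H\|_1-\|H'\|_1\ge\sum_{k\ne j}\big(|H'_k-H_k|+|H_k|-|H'_k|\big).\tag{7}$$
Every summand is nonnegative, which proves the first claim.

Suppose that two consecutive moves of coordinate $k$ have opposite directions. After the first we have $|H_k|\ge\rho/2$, and before the second $H_k$ has the opposite sign. The $k$-th summands in (7) over the intervening moves therefore total at least $\rho$. Thus there are at most $h/\rho$ reversals over all coordinates.

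By (4), each $t_j$ stays in an interval of length $W+2h$. This bounds the number of its moves between reversals and gives the stated count. At termination $\|X\|_1\le m\kappa\rho$, so Lemma 2 gives $\|H\|_1\le\delta$. ∎

### C. Alternating contraction of the price box

ADJUST is fast only when its range of prices is within a polynomial factor of its tolerance. We maintain this condition at every scale by moving lower and upper faces in alternation.

The procedure CUT takes the following inputs:

- a box $B_0\subseteq[0,P]^m$, and an offset with $\|a\|_1\le1$ on $B_0$;
- a center $c\in\mathbb R^m$ and a probability measure $\nu$ on $\mathbb R^m$;
- an integer $K\ge1$ and a tolerance $\delta\in(0,1]$.

Put
$$A=3m\kappa,\qquad\theta=\frac1{11mLA},\qquad\phi_k=\theta^k\big(P+L(2N+1)\big),\qquad\beta_k=4A\phi_k .$$
Starting from any $t^0\in B_0$, stage $k=1,2,\dots$ proceeds as follows.

1. Run ADJUST on $B_{k-1}$ from $t^{k-1}$, with $\tau=(-1)^k\phi_k$ and tolerance $\phi_k/2$. Call the result $t^k$, with state $(p^k,w^k)$.
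2. If $k$ is odd, consider for each $j$ the positions $\xi=\min\{c_j,p^k_j\}-2l\beta_k$, for $l=1,\dots,K$. Their *slabs* $\{t:|(\Pi_{B_0}t)_j-\xi|<\beta_k\}$ are disjoint. Choose one of $\nu$-measure at most $1/K$, and move the lower face to its position if this shrinks the box.
3. If $k$ is even, do the same for the upper faces, with positions $\max\{c_j,p^k_j\}+2l\beta_k$.

Call the new box $B_k$. Since $p^k\in B_k\subseteq B_{k-1}$, the point $t^k$ represents the same state in both boxes.

Stop after the first stage with $A\phi_k\le\delta$, and return its state $(p,w)$. Let $g$ be the part of $w$ carried by faces that have been moved, so that $w-g\in\mathcal N_{B_0}(p)$. Let $E$ be the union of the slabs of the moved faces of the final box. It contains at most two slabs per coordinate.

**Proposition 1.** CUT uses $K\operatorname{poly}(m,n,\kappa)\log(2PN/\delta)$ experiments, all in $B_0$, and its output satisfies $\|G(p,w)\|_1\le\delta$. For every $t\notin E$, the price $x=\Pi_{B_0}t$ satisfies $\|x-p\|_1\ge\|g\|_1$ and
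$$g^T\operatorname{sgn}(t-c)\ \ge\ \mu\|x-p\|_1-\delta-\|G_{B_0}(t)\|_1.\tag{8}$$

*Proof.*

*Step 1: residuals.* We have $\|d\|_1\le m\kappa$ and $\|G_{B_k}(t^k)\|_1\le2m\kappa\phi_k$. The latter follows from Lemma 2 for $k=0$ and from the tolerance for $k\ge1$. By Lemma 3, every state visited in stage $k+1$ then has $\|G\|_1\le A\phi_k$. This includes $t^k$, so the output has residual at most $\delta$.

By (4), during stage $k+1$ the vector $w$ stays within distance $2A\phi_k$ of $w^k$. Summing over later stages, every state visited after stage $k$ satisfies
$$\|G\|_1\le A\phi_k,\qquad\|w-w^k\|_1\le\beta_k.\tag{9}$$
A face placed in stage $k$ does not touch $p^k$, so it initially carries nothing. By (9), it never carries more than $\beta_k$.

*Step 2: bounds on later prices.* We claim that every price $p'$ posted after stage $k+1$ satisfies $p'\le p^k$ if $k$ is odd, and $p'\ge p^k$ if $k\ge2$ is even.

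Take the corresponding state and set to zero the entries carried by faces placed after stage $k$. The result is a $B_k$-state $t'$ with the same price. By Step 1,
$$\|G_{B_k}(t')\|_1\le A\phi_{k+1}+Lm\beta_{k+1}<\phi_k/2 .$$
For odd $k$, every entry of $G_{B_k}(t^k)$ is at most $-\phi_k/2$, since $d\ge\mathbf 1$. If $S=\{j:t'_j>t^k_j\}$ were nonempty, (3) would give
$$G_{B_k}(t')(S)\le G_{B_k}(t^k)(S)\le-\phi_k/2,$$
a contradiction. Hence $t'\le t^k$ and $p'\le p^k$. The even case is symmetric.

*Step 3: number of experiments.* Consider a stage $k\ge4$. Of the prices $p^{k-2}$ and $p^{k-3}$, let $\overline p$ have the odd index and $\underline p$ the even one. Put $h=2K\beta_{k-3}$. By Step 2 and the placement of the faces, every price $p'$ posted in this stage satisfies
$$\underline p_j\le p'_j\le\overline p_j,\qquad\min\{c_j,\overline p_j\}-h\le p'_j\le\max\{c_j,\underline p_j\}+h .$$
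Thus $p'_j$ is within $h$ of the median of $\underline p_j$, $c_j$ and $\overline p_j$.

The prices in stage $k$ therefore range over at most $16KA\theta^{-3}\phi_k$ in each coordinate. This also holds for $k\le3$, because $P\le\phi_0$. The initial norm in Lemma 3 is at most $A\theta^{-1}\phi_k$, and the tolerance is $\phi_k/2$. So each stage uses $K\operatorname{poly}(m,n,\kappa)$ experiments, and there are $O(\log(A\phi_0/\delta))$ stages.

*Step 4: the cut.* Let $(x,u)$ be the $B_0$-state of $t\notin E$. We show that it is comparable with $(p,w)$ at every station. We write $s_j=1$ when $(x_j,u_j)$ is the larger pair and $s_j=-1$ otherwise.

- If $g_j=0$, both pairs are coordinates of $B_0$-states. They are comparable, and $s_j(u_j-w_j)\ge0$.
- If $g_j>0$, then $p_j$ is a moved upper face, so $p_j>c_j$. Step 1 and $t\notin E$ give $|x_j-p_j|\ge g_j=w_j$. If $x_j>p_j$, then $u_j\ge0$, so $(x_j,u_j)\succeq(p_j,w_j)$ and $t_j>c_j$. If $x_j<p_j$, then $u_j\le0$ and $(x_j,u_j)\preceq(p_j,w_j)$. In both cases $s_ju_j\ge0$ and $g_j\operatorname{sgn}(t_j-c_j)\ge g_js_j$.
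- The case $g_j<0$ is symmetric.

Consequently $\|x-p\|_1\ge\|g\|_1$ and $g^T\operatorname{sgn}(t-c)\ge s^Tg\ge s^T(w-u)$. By (3),
$$s^T(w-u)\ge\mu\|x-p\|_1+s^T\big(G(x,u)-G(p,w)\big),$$
which proves (8). ∎

### D. Search over the prices

We combine these cuts by the volume argument of [12], [13]. It uses the $\ell_1$ centerpoint theorem of Haslebacher, Lill, Schnider and Weber [13]: for every absolutely continuous probability measure $\nu$ on $\mathbb R^m$, there is a point $c$ such that
$$\nu\{t:g^T\operatorname{sgn}(t-c)\le0\}\ge\frac1{m+1}\quad\text{for all }g\ne0.\tag{10}$$

**Theorem 2.** Under Assumption 1, for every target and every cap $P\ge1$, a deterministic mechanism finds an $\varepsilon$-balancing price using
$$\operatorname{poly}(m,n,\kappa)\,\log^2(2PN/\varepsilon)$$
experiments, all in $[0,P]^m$. If the target is attainable under the cap, the same bound suffices to obtain $\|\sigma(p)-\widehat N\|_1\le\varepsilon$.

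*Proof.* Take $B_0=[0,P]^m$ and $a(p)=\mu p$, with
$$\mu=\frac\varepsilon{4mP},\qquad\delta=\frac{\mu\varepsilon}8,\qquad K=4m(m+1).$$
Start with the candidate set $\mathcal T=[-R,R]^m$, where $R=P+N+2$. It contains the cube $C$ of half-width $\delta/(mL)$ around the zero $t^*$ in (5). On $C$ we have $\|G_{B_0}\|_1\le\delta$.

In each round, let $\nu$ be uniform on $\mathcal T$, choose $c$ by (10), and run CUT. If $\|g\|_1\le\varepsilon/2$, return $p$. This price is $\varepsilon$-balancing, because $w-g\in\mathcal N_{B_0}(p)$ and
$$\|v(p)-(w-g)\|_1\le\|g\|_1+\|a(p)\|_1+\delta\le\varepsilon .$$
Otherwise, delete from $\mathcal T$ every $t\notin E$ with $g^T\operatorname{sgn}(t-c)\le0$.

For $t\in C\setminus E$, Proposition 1 bounds this expression below by $\mu\varepsilon/2-2\delta>0$. Hence no point of $C$ is ever deleted. On the other hand, the deleted fraction of $\mathcal T$ is at least
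$$\frac1{m+1}-\frac{2m}K=\frac1{2(m+1)} .$$
The mechanism must therefore stop within $O(m^2\log(RmL/\delta))$ rounds. Proposition 1 gives the total count. For the last claim, replace $\varepsilon$ by $\varepsilon/(L+1)$ and use (6). ∎

The system optimum depends on the private constraints, but it too can be learned by experiments.

**Corollary 1.** Under Assumption 1, $\operatorname{poly}(m,n,\kappa)\log^2(2\Delta/\varepsilon)$ experiments suffice to find an anonymous price $p\in[0,P_0]^m$ with $\|\sigma(p)-\sigma^*\|_1\le\varepsilon$.

*Proof.* By (2), posting $P_0\mathbf 1_{\mathcal M\setminus S}$ reveals $f(S)$ as the load on $S$. A separable strictly convex quadratic can be minimized exactly over a base polytope with $\operatorname{poly}(m)$ evaluations of $f$ and arithmetic operations [18], [19]. This gives $\sigma^*$. Apply Theorems 1 and 2 with $\widehat N=\sigma^*$ and $P=P_0$. ∎

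## V. Computationally efficient variants

Theorem 2 bounds the number of experiments, but we do not know how to compute its centerpoints efficiently. This section avoids them in two ways.

### A. Capped prices

The first variant replaces centerpoints by coordinatewise medians, as in probabilistic bisection [20]. It treats the exceptional slabs by raising their weight, an idea taken from [14], [15].

**Theorem 3.** Under Assumption 1, the price guarantees of Theorem 2 can be met with $\operatorname{poly}(m,n,\kappa,N/\varepsilon,\log(2P))$ experiments and arithmetic operations. All posted prices lie in $[0,P]^m$.

*Proof.* Put
$$I=\lceil\log_2(2mLP/\varepsilon)\rceil,\qquad\zeta=\frac{\varepsilon}{4ILm^2},\qquad W_r=2^{-r}P.$$
We construct nested boxes $B^r$ with sides at most $W_r$, starting from $B^0=[0,P]^m$. Phase $r=0,\dots,I-1$ uses the offset
$$a_r(p)=a_{r-1}(p)+(\zeta/W_r)(p-l^r),\qquad a_{-1}=0,$$
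where $l^r$ is the lower corner of $B^r$. Its slope satisfies $\zeta/W_r\le\mu\le2\zeta/W_r\le1$, and $\|a_r\|_1\le Im\zeta\le1$ on $B^r$. Let $(p^r,w^r)$ be the state of the zero (5) for this box and offset.

*One phase.* Put $V=2N+2$, $\gamma=\zeta/20$, $\eta=\gamma/V$, $\delta=\gamma/3$ and $K=\lceil4m/\eta^2\rceil$. Define $R$ and $C$ as in the proof of Theorem 2, using the present zero. Maintain a product density $\nu$, initially uniform on $[-R,R]^m$.

In each round, run CUT on $B^r$ at the coordinatewise median $c$ of $\nu$. Its output satisfies $\|g\|_1\le\|w\|_1\le V$. Multiply the $j$-th marginal by $1+\eta g_j\operatorname{sgn}(t_j-c_j)/V$, double it on the union of the slabs of coordinate $j$, and normalize.

The first factor preserves total mass, so each normalizer is at most $1+4/K$. Their logarithms sum to at most $\eta^2$. For $t\in C\setminus E$, inequality (8) gives $g^T\operatorname{sgn}(t-c)\ge\mu\|p^r-p\|_1-\gamma$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the log-density at $t$ increases by at least
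$$\eta^2\big(\mu\|p^r-p\|_1/\gamma-3\big).\tag{11}$$
For $t\in C\cap E$, the increase is at least $\log2-\eta-2\eta^2\ge\eta$. This exceeds (11), because $\mu\|p^r-p\|_1\le2m\zeta\le1$.

The mass of $C$ never exceeds one, so the quantities (11) sum to at most $m\log(RmL/\delta)$. After $\lceil\eta^{-2}m\log(RmL/\delta)\rceil$ rounds, the average $\bar p$ of the returned prices satisfies
$$\|\bar p-p^r\|_1\le4\gamma/\mu\le W_r/5.$$
Set $B^{r+1}=B^r\cap(\bar p+[-W_r/4,W_r/4]^m)$. This box contains $p^r$, and none of its new faces touches $p^r$.

*Accumulated error.* The pair $(p^r,w^r)$ is a $B^{r+1}$-state. Under the next offset it has $\|U\|_1\le m\zeta$. Lemma 2 and (4) give $\|w^{r+1}-w^r\|_1\le Lm\zeta$. Hence, at the last zero, the faces other than those of $B^0$ carry at most $ILm^2\zeta$ in total. Adding the bound on the offset shows that $p^{I-1}$ is $\varepsilon/2$-balancing.

Return a point of $B^I$ whose $j$-th coordinate is $0$ or $P$ whenever $B^I$ permits that value. Its normal cone in $B^0$ contains that of $p^{I-1}$. Its excess differs from $v(p^{I-1})$ by at most $\Lambda mW_I\le\varepsilon/2$, so it is $\varepsilon$-balancing. The guarantee for attainable targets again follows from (6). All marginals are piecewise constant with polynomially many pieces, which gives the operation count. ∎

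### B. Linear costs without a cap

In the linear model of [1], the prices that attain a feasible target contain a ray. The second variant searches for this ray by applying the ellipsoid method to unknown parameters, in the spirit of [9].

**Theorem 4.** Let Assumption 1 hold, let all $r_{ij}$ and $e_{ij}$ be linear, and let $\widehat N\in\mathcal Y$. Suppose that all coefficients, target entries and values $f_i(S)$ are rationals of at most $\ell$ bits, with $\ell$ known. Then a price $p\ge0$ with $\|\sigma(p)-\widehat N\|_1\le\varepsilon$ can be found with $\operatorname{poly}(m,n,\kappa,\ell,\log(2/\varepsilon))$ experiments and arithmetic operations. The posted prices are at most $2^{\operatorname{poly}(m,n,\ell,\log(2\kappa))}$.

*Proof.*

*The ray.* Consider the pairs $(p,y)$ with $p\ge0$ for which $y$ is an equilibrium with load $\widehat N$. By (B3), they form a finite union of polyhedra, one for each choice of an ordered partition of the stations by marginal cost for each company. Each defining inequality has polynomial bit length. Each polyhedron is therefore generated by points and directions of polynomial bit length [21, Lemma 6.2.4].

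By Theorem 1, $\min_jp_j$ is unbounded on one of these polyhedra. Summing at most $m$ of its directions and rescaling gives
$$Z(x^0+\lambda b,0)=0\quad\text{for all }\lambda\ge0,$$
with $x^0\in[0,\Theta]^m$ and $b\in[1,\Theta]^m$. Here $\Theta\ge2$ is a known bound with $\log\Theta=\operatorname{poly}(m,n,\ell)$.

*An inequality.* Let $p\ge(\Theta+N)\mathbf 1$ and $v=v(p)$. Given $x=x^0+\lambda b$, let $S_\lambda$ contain the stations at which $x_j$ lies strictly between $p_j$ and $p_j+v_j$. Replace $x_j$ by $p_j$ at these stations. The modified pair $(x,0)$ is comparable with $(p,v)$ everywhere. For almost every $\lambda$, Lemma 1 thus gives
$$\sum_jv_j\operatorname{sgn}(x^0_j+\lambda b_j-p_j-v_j)\ge-\Lambda\sum_{j\in S_\lambda}|v_j| .$$
Integrate over a long interval $[0,\bar\lambda]$. Station $j$ belongs to $S_\lambda$ on a set of length at most $|v_j|/b_j$, and $\sum_jv_j=0$. Hence
$$2\sum_j\frac{v_j(p_j+v_j-x^0_j)}{b_j}\le\Lambda\sum_j\frac{v_j^2}{b_j}.$$
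With $\tilde c=p-\Lambda v$, it follows that
$$\sum_jv_j\,\frac{\tilde c_j-x^0_j}{b_j}\le-\sum_j\frac{v_j^2}{b_j}\le-\frac{\|v\|_1^2}{m\Theta}.\tag{12}$$

*The search.* The unknown point $(\alpha^*,\beta^*)=(1/b_j,\,x^0_j/b_j)_j$ lies in $\Xi=[1/\Theta,1]^m\times[0,\Theta]^m$. Run the ellipsoid method on $\Xi$, cutting any center outside $\Xi$ by a violated bound. At a center $(\alpha,\beta)\in\Xi$, set
$$c_j=(\Theta+5L^2N+\beta_j)/\alpha_j.$$

Use $B=\mathbb R^m$, the offset $a(p)=(p-c)/\Lambda$, and $\tau=0$. Start at $c$, where $\|G\|_1\le2LN$. Call ADJUST with successively halved tolerances until $\|G\|_1\le\delta=\varepsilon^2/(2m\Theta N\Lambda)$. By (4), a call with initial residual at most $h$ has price range at most $2\Lambda h$, so each call has polynomial length. For the same reason, all posted prices are within $4\Lambda LN$ of $c$ and exceed $\Theta+N$. The final price satisfies $\|\tilde c-c\|_1\le\Lambda\delta$.

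Stop if $\|v\|_1\le\varepsilon$. Otherwise, consider the linear function
$$F(\alpha',\beta')=\sum_jv_j(\alpha'_j\tilde c_j-\beta'_j).$$
Since $\alpha_jc_j-\beta_j$ does not depend on $j$, we have $F(\alpha,\beta)\ge-N\Lambda\delta=-\varepsilon^2/(2m\Theta)$. By (12), $F(\alpha^*,\beta^*)\le-\varepsilon^2/(m\Theta)$.

The coefficients of $F$ are bounded by a polynomial in $\Theta$, $L$ and $N$. Every cut $F\le F(\alpha,\beta)$ therefore retains a common neighborhood of $(\alpha^*,\beta^*)$ in $\Xi$, of radius $\varepsilon^2/\operatorname{poly}(m,\Theta,L,N)$. The volume bound for the ellipsoid method [21] forces termination after polynomially many cuts. ∎

## VI. Case study

A line of stations shows why the logarithmic dependence on $P$ matters, and why the observed response needs special treatment.

Let $n=m-1$, $Q=I$ and $M=\widehat N=(1,2,\dots,2,1)$. Company $i$ divides two vehicles between stations $i$ and $i+1$. Its cost per vehicle, apart from queuing, is $\kappa p_i+1$ at the first and $p_{i+1}$ at the second.

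The target forces every company to split evenly. Equality of marginal costs then requires $p_{i+1}=\kappa p_i+1$. Every nonnegative price that attains the target therefore has
$$p_m\ge1+\kappa+\dots+\kappa^{m-2}.$$
So the exponential growth of $P_0$ is unavoidable when $\kappa>1$. A method that starts at zero and changes prices by bounded steps needs exponentially many steps to reach such a price.

Now take $m=3$ and $\kappa=5$. Start from a price that attains the target, and raise $p_2$ by a small $h>0$. Let company 1 move $\alpha$ vehicles to station 1, and let company 2 move $\beta$ vehicles to station 3. The equilibrium conditions are $4\alpha+\beta=h$ and $\alpha+4\beta=5h$, so
$$v=\tfrac h{15}(-1,-18,19).$$
Making station 2 more expensive thus *reduces* the load at station 1. It also follows that $p\mapsto p+\gamma v(p)$ expands an $\ell_1$-distance for every $\gamma>0$.

Adding $h(1,5,25)$ to the prices changes no decision. The total price change $h(1,6,25)$ then has inner product $366h^2/15>0$ with $v$. Hence $-v$ is not a monotone operator either.

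## VII. Conclusion

Under Assumption 1, the system optimum of the charging game requires neither company-specific prices nor disclosure of charging demands. Fixed anonymous prices attain it, and station counts locate them after a number of experiments that is polylogarithmic in $1/\varepsilon$ and the number of vehicles. The resulting fleet allocations can be passed unchanged to the driver-level mechanism of [1].

The results assume exact equilibrium observations from an unchanging market, and the polynomial bounds have high degree. We have not obtained a single mechanism that respects a price cap and also runs in time polynomial in $\log(1/\varepsilon)$. It also remains open whether the polynomial dependence on $n$ and $\kappa$, or the knowledge of $Q$, can be removed.
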